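# Conditional Independence Is Almost as Easy to Test as Independence in Discrete Pairwise Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to test whether two variables of a discrete pairwise graphical model are independent given all the others. For models of bounded width with $n$ variables and alphabet size $k$, $O((k+\ln n)/\epsilon)$ samples distinguish conditional mutual information zero from at least $\epsilon$. We prove a matching lower bound. Testing ordinary independence already takes $\Omega(k/\epsilon)$ samples, so conditioning adds only a logarithmic term. The best earlier bound, $\tilde O(k^4\ln n/\epsilon^2)$, comes from estimating the edge weights, and estimating them requires $\Omega(k^2)$ samples. Our result also gives the optimal sample complexity $\Theta((k\sqrt{\ln n}+\ln n)/\epsilon)$ for recovering a graph whose edges each carry information at least $\epsilon$. The analysis extends the norm-based generalization argument of Wu, Sanghavi and Dimakis to mixtures of exponentiated linear predictors. The sample-optimal test is not computationally efficient. For bounded degree, we give a constrained logistic regression algorithm that recovers the graph in time $\tilde O(n^2)\,\mathrm{poly}(k)$, with a sample size that is optimal in $k$ and $n$.

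## 1 Introduction

Conditional independence testing is a basic step in causal discovery, variable selection and structure learning. Given i.i.d. samples of $Z\in[k]^n$, we must decide whether $Z_1$ and $Z_2$ are independent given the other variables, or have conditional mutual information at least $\epsilon$.

For $n=2$ and constant $\epsilon$, the problem takes $\Theta(k)$ samples, although the joint table has $k^2$ entries. For general $n$ it takes exponentially many samples, unless the distribution has some structure. A standard structural assumption is that $Z$ follows a pairwise graphical model of bounded width.

Under this assumption, the known tests first learn the edge weights. They therefore lose the advantage that testing has over learning, and the literature leaves a gap between $\Omega(k)$ and $\tilde O(k^4)$. The obstacle is confounding. Two non-adjacent variables can be strongly dependent through their common neighbors. With $o(k^2)$ samples, the edges responsible for this dependence cannot be estimated.

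We close the gap by showing that the effect of those edges on the pair $(Z_1,Z_2)$ can still be estimated from $O(k+\ln n)$ samples.

### Related Work

Batu et al. (2001) initiated independence testing with a sublinear number of samples. Optimal bounds are due to Acharya et al. (2015) and Diakonikolas and Kane (2016), and to Diakonikolas et al. (2021) for small error probabilities. Canonne et al. (2018) treated conditional independence for arbitrary discrete distributions. Bhattacharyya et al. (2021) and Seyfried et al. (2025) measured the separation by conditional mutual information, as we do. These bounds are polynomial in the size of the conditioning domain, which is $k^{n-2}$ here.

| Paper | Assumptions | Sample complexity |
|---|---|---|
| Acharya et al. (2015) | $n=2$, constant separation | $\Theta(k)$ |
| Canonne et al. (2018) | Any distribution, constant separation | $\Theta(k^{7/4})$ for $n=3$; exponential in $n$ |
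| Klivans and Meka (2017) | Pairwise, width $\le\lambda$ | $\tilde O(k^5\ln n/\epsilon^2)$, all pairs |
| Wu et al. (2019) | Pairwise, width $\le\lambda$ | $O(k^4\ln(nk)/\epsilon^2)$, all pairs |
| **This paper** | Pairwise, width $\le\lambda$ | $\Theta((k+\ln n)/\epsilon)$, one pair |
| **This paper** | Pairwise, width $\le\lambda$ | $\Theta((k\sqrt{\ln n}+\ln n)/\epsilon)$, all pairs |
| **This paper**, polynomial time | Also degree $\le d$ | $(k\sqrt{\ln n}+\ln n)\,\mathrm{poly}(1/\epsilon)$, all pairs |

*Table 1. Sample complexity of conditional independence testing for constant $\lambda$, $d$ and error probability. The first two rows use total variation distance. The next two are translated by Lemma 3, with the exponent 5 as corrected by Wu et al. Theorem 2 gives the parameter range of our lower bounds.*

Following Bresler (2015), pairwise models over general alphabets were learned by Hamilton et al. (2017), Klivans and Meka (2017), Wu et al. (2019) and Vuffray et al. (2020). The rates of Kumar and Deb (2026) for learning the whole distribution also grow with the size of a potential table. Daskalakis et al. (2018) test global properties of Ising models, where $k=2$.

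Statistical tests of conditional independence often assume that a conditional distribution is known (Candès et al., 2018), or that conditional means can be estimated accurately (Shah and Peters, 2020). Like Shah and Peters, we test an expected conditional covariance. We do so at sample sizes where the conditional distributions cannot be learned.

Our starting point is the analysis of Wu et al. (2019). They bound the generalization error of logistic regression over a norm ball, which requires no assumption on the covariates. They then turn prediction error into parameter error using the unbiasedness property of Klivans and Meka. Their algorithm pays for this bound separately for each pair of symbols, using only the samples that contain those symbols. We observe that the bound survives averaging over symbols, so it need only be paid once.

### Our Contributions

- Our main result is a conditional independence test for all pairwise models of bounded width (Theorem 1). It needs no bound on the degree, no correlation decay and no incoherence condition.
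- We show that the test, and the graph recovery algorithm built from it, are optimal in $k$, $n$, $\epsilon$ and the error probability (Theorem 2). We do not optimize the dependence on the width.
- For bounded degree, we obtain the optimal dependence on $k$ and $n$ for graph recovery by convex programming (Theorem 3). We know of no earlier algorithm for general bounded-degree models that uses $o(k^2)$ samples.

**Notation.** We write $\operatorname{avg}$ for a uniform average over symbols. Inner products and norms of vectors and matrices indexed by symbols are *normalized*: $\langle A,A'\rangle=\operatorname{avg}_{a,b}A(a,b)A'(a,b)$, $\|A\|_2^2=\langle A,A\rangle$ and $\|A\|_1=\operatorname{avg}_{a,b}|A(a,b)|$. The largest absolute entry is $\|A\|_\infty$. The product $A\circ A'$, quotients, exponentials and logarithms act entrywise. We write $\operatorname{cen}(A)$ for the orthogonal projection of $A$ onto matrices with zero row and column sums.

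The *density* of a distribution on a finite set is its mass function times the size of the set. The density of $(Z_i,Z_j)$ is $P_{ij}$, and its empirical version is $\hat P_{ij}$. The vector $Z_{-ij}$ omits coordinates $i$ and $j$. Constants in $O(\cdot)$ are absolute. Throughout, $\lambda\ge1$, $B=e^{4\lambda}$, $\epsilon\in(0,1]$ and $\rho\in(0,1/2]$.

## 2 Main results

We first give the sample-optimal test, then the lower bounds, and finally the efficient algorithm.

### 2.1 Testing conditional independence

We use the model of Wu et al. (2019).

**Definition 1.** A pairwise graphical model is a distribution on $[k]^n$ of the form
$$\Pr[Z=z]\propto\exp\Big(\sum_{i<j}W_{ij}(z_i,z_j)+\sum_i\theta_i(z_i)\Big),$$
where $W_{ji}=W_{ij}^T$ and $\operatorname{cen}(W_{ij})=W_{ij}$. Its edges are the pairs with $W_{ij}\ne0$. It has width at most $\lambda$ if, for all $i$ and $a$,
$$\sum_{j\ne i}\max_b|W_{ij}(a,b)|+|\theta_i(a)|\le\lambda .$$
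We write $I_{ij}=I(Z_i;Z_j\mid Z_{-ij})$. This is zero exactly when $W_{ij}=0$.

**Fact 1 (unbiasedness).** Given any subset of the other variables, the density of $Z_i$ lies in $[e^{-2\lambda},e^{2\lambda}]$, and the density of $(Z_i,Z_j)$ lies in $[1/B,B]$.

Indeed, given all other variables, $Z_i$ has density $e^{h(a)}/\operatorname{avg}_{a'}e^{h(a')}$ with $|h|\le\lambda$. Averaging handles subsets, and the chain rule handles pairs.

**Definition 2.** For $R\ge1$, define the following classes of functions of a vector $y$ of fewer than $n$ symbols:
$$\mathcal H_R=\Big\{y\mapsto c+\sum_l u_l(y_l):\ |c|+\sum_l\|u_l\|_\infty\le R\Big\},$$
$$\mathcal M_R=\operatorname{conv}\{e^h:h\in\mathcal H_R\},\qquad \mathcal G_R=\{u/v:u,v\in\mathcal M_R\}.$$

These classes are compact. A product of two members of $\mathcal G_R$ lies in $\mathcal G_{2R}$.

Consider the pair $(1,2)$, and let $Y=Z_{-12}$. For $i\in\{1,2\}$, put $\pi_{i,a}(y)=k\Pr[Z_i=a\mid Y=y]$.

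**Fact 2.** Every $\pi_{i,a}$ belongs to $\mathcal G:=\mathcal G_{2\lambda}$.

To see this, note that $\Pr[Z_1=a,Z_2=b\mid Y=y]\propto e^{h_{ab}(y)}$ with $h_{ab}\in\mathcal H_{2\lambda}$. Hence $\pi_{1,a}=\operatorname{avg}_b e^{h_{ab}}/\operatorname{avg}_{a',b}e^{h_{a'b}}$, and likewise for $\pi_{2,b}$.

If $I_{12}=0$, then $P_{12}$ equals the table
$$Q(a,b)=\mathbb E[\pi_{1,a}(Y)\,\pi_{2,b}(Y)]. \tag{1}$$
Algorithm 1 estimates $Q$ and compares it with $P_{12}$. It uses a procedure COMPARE, given in Lemma 4, that tests whether a density is close to a known table.

> **Algorithm 1: Testing conditional independence by matching correlations**
>
> 1. Draw $N_0$ samples. Let $\hat{\mathbb E}$ denote their empirical mean, and let $N_{i,a}$ count those with $z_i=a$.
> 2. For $i\in\{1,2\}$ and $g\in\mathcal G$, let $\bar g_{i,a}$ be the mean of $g(y)$ over the samples with $z_i=a$ (zero if there are none). Define the vector
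> $$\hat\Gamma_i g=\big(\min\{kN_{i,a}/N_0,\,e^{2\lambda}\}\,\bar g_{i,a}\big)_{a\in[k]}.$$
> 3. For $i\in\{1,2\}$, choose $q_{i,1},\dots,q_{i,k}\in\mathcal G$ minimizing
> $$\sup_{g\in\mathcal G}\big\|\hat\Gamma_i g-(\hat{\mathbb E}[q_{i,a}\,g])_{a\in[k]}\big\|_2 .$$
> 4. Set $\hat Q(a,b)=\min\{B,\hat{\mathbb E}[q_{1,a}q_{2,b}]\}$ and $\gamma=\frac12\sqrt{\epsilon/B}$.
> 5. Run COMPARE$(\hat Q,\gamma)$ on fresh samples of $(Z_1,Z_2)$. Output "dependent" if it answers "far", and "independent" otherwise.

**Theorem 1.** Let $Z$ follow a pairwise model of width at most $\lambda$. Given
$$N=e^{O(\lambda)}\,\frac{k\sqrt{\ln(1/\rho)}+\ln(n/\rho)}{\epsilon}$$
samples, with probability at least $1-\rho$, Algorithm 1 outputs "independent" if $I_{12}=0$ and "dependent" if $I_{12}\ge\epsilon$.

Running the test on every pair with error probability $\rho/n^2$ gives the following.

**Corollary 1.** Suppose also that every edge has $I_{ij}\ge\epsilon$. Then $e^{O(\lambda)}(k\sqrt{\ln(n/\rho)}+\ln(n/\rho))/\epsilon$ samples suffice to recover the graph with probability at least $1-\rho$.

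**Remark (arbitrary confounders).** The proof of Theorem 1 uses only the conditional law of $(Z_1,Z_2)$ given $Y$. The distribution of $Y$ itself can be arbitrary.

### 2.2 Lower bounds

**Theorem 2.** Let $k$ be even, $\epsilon\le2^{-11}$ and $\rho\le1/16$. The following bounds hold already for models of width at most 1.

(a) A test with the guarantee of Theorem 1 needs $\Omega((k\sqrt{\ln(1/\rho)}+\ln(1/\rho))/\epsilon)$ samples.

(b) If $n\ge\epsilon^{-2}$, it also needs $\Omega(\ln(n)/\epsilon)$ samples.

(c) Graph recovery as in Corollary 1 needs $\Omega((k\sqrt{\ln(n/\rho)}+\ln(n/\rho))/\epsilon)$ samples.

**Remark (testing versus learning).** In the instances for part (a), $W_{12}$ consists of $k^2/4$ equally likely blocks with independent signs. With $k^2/8$ samples, at least half of the blocks are never observed, so $W_{12}$ cannot be estimated to small relative error. Wu et al. (2019) note an $\Omega(k^2)$ bound for detecting an edge that has only four nonzero entries. Such an edge has $I_{12}=O(1/k^2)$, so their bound is consistent with Theorem 1.

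### 2.3 Testing all pairs in $\tilde O(n^2)$ time

Step 3 of Algorithm 1 is not convex. For models of degree at most $d$, where $d\ge1$, we use logistic regression instead.

We need three matrix norms. The factorization norm $\|X\|_{\rm fac}$, also called the max-norm, is the least value of $\max_a|u_a|\cdot\max_b|v_b|$ over Euclidean vectors with $X(a,b)=u_a\cdot v_b$. It dominates $\|X\|_\infty$. The other two are
$$\|A\|_*=\max_{\|X\|_{\rm fac}\le1}\langle X,A\rangle,\qquad \|A\|_\square=\max_{f,g\in[-1,1]^k}\langle fg^T,A\rangle .$$
Grothendieck's inequality gives $\|A\|_\square\le\|A\|_*\le2\|A\|_\square$, and computing $\|A\|_*$ is a semidefinite program (Alon and Naor, 2006).

Fix a node $i$. For a collection $U=(U_j)_{j\ne i}$ of $k\times k$ matrices, define
$$h_U(a,z)=\sum_{j\ne i}U_j(a,z_j),\qquad \Lambda_U(z)=\operatorname{avg}_a e^{h_U(a,z)} .$$
Given tables $(M_j)_{j\ne i}$ and a set $S$ of nodes, we minimize
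$$\hat J(U)=\hat{\mathbb E}\ln\Lambda_U(Z)-\sum_{j\ne i}\langle M_j,U_j\rangle \tag{2}$$
over the convex set
$$\mathcal K=\Big\{U:\ \|U_l\|_\infty\le9\lambda\ \text{ for }l\in S,\quad\sum_{j\notin S}\|U_j\|_\infty\le2d\lambda\Big\}.$$

With $M_j=\hat P_{ij}$, (2) is the multiclass logistic loss up to a constant. At our sample size most entries of $\hat P_{ij}$ are zero, and that loss overfits. We therefore use smoothed tables. The table of a non-adjacent pair can always be smoothed accurately. The set $S$ collects the nodes for which smoothing fails, so all of them are neighbors of $i$.

> **Algorithm 2: Testing all pairs via constrained logistic regression**
>
> Let $C_0$ and then $C$ be large absolute constants. Set $L=\ln(n/(\rho\epsilon))$, $\tau=\epsilon e^{-C_0d\lambda}$, $\zeta=\tau^2/(600B)$ and $T=\lceil de^{34\lambda}/\tau^2\rceil+1$.
>
> 1. Draw $N_0=\lceil e^{Cd\lambda}(k+L)/\tau^4\rceil$ samples, which define $\hat{\mathbb E}$ and $\hat P_{ij}$. Draw $T$ further batches of $N_1=\lceil e^{Cd\lambda}(k+L)/\tau^2\rceil$ samples, with tables $\hat P^t_{ij}$.
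> 2. For $i<j$, let $M_{ij}$ minimize $\|M-\hat P_{ij}\|_*$ to within $\zeta$, subject to $\|M\|_{\rm fac}\le B$ and entries in $[1/B,B]$. Put $M_{ji}=M_{ij}^T$.
> 3. On fresh samples, run COMPARE$(M_{ij},\tau)$ for every pair, with error probability $\rho/(4n^2)$. Declare every "far" pair an edge.
> 4. For each node $i$, let $S$ be the set of nodes joined to $i$ in Step 3 (abort if $|S|>d$), and set $M_j=M_{ij}$. For $t=1,\dots,T$:
>    - Let $\hat U$ minimize (2) over $\mathcal K$ to within $\tau^2$.
>    - For $l\in S$, put $G_l=e^{\hat U_l}/M_l$. Find $X_l$ with $\|X_l\|_{\rm fac}\le1$ that maximizes $v_l=\langle X_l,G_l\circ(M_l-\hat P^t_{il})\rangle$ to within $\tau$.
>    - If every $v_l\le2\tau$, exit the loop. Otherwise choose $l$ with $v_l>2\tau$, subtract $\tau e^{-26\lambda}X_l\circ G_l$ from $M_l$, and clip its entries to $[1/B,B]$.
> 5. For each $i$, with its final $\hat U$, declare $(i,j)$ an edge if $j\notin S$ and $\|\operatorname{cen}(\hat U_j)\|_2\ge\frac12\sqrt{\epsilon/B}$.

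**Theorem 3.** Let $Z$ follow a pairwise model of width at most $\lambda$ and degree at most $d$, and let $L=\ln(n/(\rho\epsilon))$. Algorithm 2 uses
$$N=e^{O(d\lambda)}\,\frac{k\sqrt L+L}{\epsilon^4}$$
samples and time $n^2\,\mathrm{poly}(k,N)$. With probability at least $1-\rho$, it declares every pair with $I_{ij}\ge\epsilon$ an edge, and no pair with $I_{ij}=0$.

**Remark (degree).** The width bound gives $\sum_j\|W_{ij}\|_2^2\le\lambda^2$. If every edge has $I_{ij}\ge\epsilon$, then Lemma 3 bounds the degree by $B\lambda^2/\epsilon$. For fixed $\lambda$ and $\epsilon$, Algorithm 2 therefore matches Theorem 2(c) on the whole class of Corollary 1.

## 3 Analysis

### 3.1 Proof outline

The proof of Theorem 1 has three steps.

1. The class $\mathcal G$ satisfies the same generalization bound as a single constrained linear predictor, up to a factor $e^{O(\lambda)}$. So $O(k+\ln n)$ samples control all correlations between $Z_1$ and members of $\mathcal G$ (Lemmas 1 and 2).
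2. The fitted $q_{1,a}$ may be far from $\pi_{1,a}$, but the two have nearly the same correlations with $\mathcal G$. The table $Q$ consists of such correlations, so $\hat Q$ is close to $Q$.
3. In a pairwise model, conditional dependence cannot cancel when it is averaged over $Y$ (Lemma 3). It therefore appears in $\|P_{12}-Q\|_2$, which can be tested with $O(k)$ samples (Lemma 4).

The proof of Theorem 3 follows the route of Wu et al. (2019), from generalization to prediction error to parameter error. The new difficulty is that the tables $M_l$ with $l\in S$ can remain inaccurate. In the analysis only, we correct $\hat U_l$ by adding $\ln(P_{il}/M_l)$. The stopping rule ensures that this correction barely affects the other blocks (Lemma 5). The corrected solution is then nearly optimal for the true logistic loss (Lemma 6).

### 3.2 Supporting lemmas

The first two lemmas are generalization bounds.

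**Lemma 1.** Let $Y^1,\dots,Y^N$ be independent, not necessarily identically distributed. Let $\omega_1,\dots,\omega_N$ be fixed reals with $\sum_s\omega_s^2\le1$. Let $\mathcal F$ be $\mathcal G_R$ or $\ln\mathcal M_R$. With probability at least $1-\rho$,
$$\sup_{f\in\mathcal F}\Big|\sum_s\omega_s\big(f(Y^s)-\mathbb Ef(Y^s)\big)\Big|\le e^{O(R)}\sqrt{k+\ln(n/\rho)} .$$

**Lemma 2.** For $i\in\{1,2\}$, let $\Gamma_ig=(\mathbb E[\pi_{i,a}g])_{a\in[k]}$. With probability at least $1-\rho$,
$$\sup_{g\in\mathcal G}\|\hat\Gamma_ig-\Gamma_ig\|_2\le e^{O(\lambda)}\sqrt{(k+\ln(n/\rho))/N_0}.$$

The next two lemmas reduce the problem to a comparison of tables and carry out that comparison.

**Lemma 3.** We have $I_{12}\le B\|P_{12}-Q\|_2^2$ and $\|W_{12}\|_2^2/(2B)\le I_{12}\le B\|W_{12}\|_2^2$.

**Lemma 4.** Let $P\le B$ be an unknown density on $[k]^2$, let $M$ be a known table with entries in $[0,B]$, and let $\gamma\in(0,1]$. There is a polynomial-time procedure COMPARE$(M,\gamma)$ that uses
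$$O\big(B(k\sqrt{\ln(1/\rho)}+\ln(1/\rho))/\gamma^2\big)$$
samples from $P$. With probability at least $1-\rho$, it answers "close" if $\|P-M\|_2\le\gamma/10$ and "far" if $\|P-M\|_2\ge\gamma$.

The last two lemmas concern the regression at a fixed node $i$. Let $J$ be (2) with $\mathbb E$ in place of $\hat{\mathbb E}$. Define the predicted conditional density and the predicted tables by
$$q_U(a\mid z)=\frac{e^{h_U(a,z)}}{\Lambda_U(z)},\qquad \Pi_j(U)(a,b)=\mathbb E\big[q_U(a\mid Z)\,k\mathbf 1\{Z_j=b\}\big].$$
In the normalized inner product, the gradient of $J$ in block $j$ is $\Pi_j(U)-M_j$.

**Lemma 5.** Suppose that $U$ and $\tilde U$ agree outside $S$, and that $\|e^{\tilde U_l}-e^{U_l}\|_\square\le\sigma$ for $l\in S$. Suppose also that $\sum_j\max\{\|U_j\|_\infty,\|\tilde U_j\|_\infty\}\le R$, where $R\ge\lambda$. Then for every $j\ne i$,
$$\big\|\Pi_j(\tilde U)-e^{\tilde U_j-U_j}\circ\Pi_j(U)\big\|_1\le e^{O(R)}|S|\,\sigma .$$

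**Lemma 6.** Let node $i$ have degree at most $d$, let $|S|\le d$ and $\tau\in(0,1]$, and let every $M_j$ have entries in $[1/B,B]$. Suppose that $\hat U\in\mathcal K$ and

- (a) $J(\hat U)\le\min_{\mathcal K}J+3\tau^2$;
- (b) $\|M_j-P_{ij}\|_2\le\tau$ for $j\notin S$;
- (c) $\|(e^{\hat U_l}/M_l)\circ(M_l-P_{il})\|_\square\le4\tau$ for $l\in S$.

Then $\|\operatorname{cen}(\hat U_j)-W_{ij}\|_2^2\le e^{O(d\lambda)}\tau$ for every $j\notin S$.

The lemmas are proved in Appendices B–E.

### 3.3 Proof sketches

The complete proofs are in Appendices F–H.

**Proof sketch of Theorem 1.** Write
$$q_{1,a}q_{2,b}-\pi_{1,a}\pi_{2,b}=(q_{1,a}-\pi_{1,a})\,q_{2,b}+\pi_{1,a}\,(q_{2,b}-\pi_{2,b}). \tag{3}$$
Each error is multiplied by a member of $\mathcal G$. Lemmas 1 and 2 then give $\|\hat Q-Q\|_2^2\le e^{O(\lambda)}(k+\ln(n/\rho))/N_0$, and Lemmas 3 and 4 finish the proof.

**Proof sketch of Theorem 2.** Parts (a) and (c) use an edge whose entries have random signs. Part (b) imitates one edge by about $\epsilon^{-1/2}$ weak common neighbors at unknown positions. Each case is a $\chi^2$ calculation.

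**Proof sketch of Theorem 3.** By (1), the table of a non-adjacent pair has factorization norm at most $B$, so Step 2 estimates it accurately. Step 3 then reports only true edges and certifies condition (b) of Lemma 6. Each update in Step 4 moves $M_l$ closer to $P_{il}$, so the loop stops with condition (c). Lemma 1 gives condition (a).

## 4 Conclusion

In pairwise graphical models of bounded width, conditional independence testing and graph recovery need a number of samples only linear in the alphabet size. For fixed width, our bounds are tight. It remains open whether a polynomial-time algorithm can attain the $1/\epsilon$ rate, or avoid the exponential dependence on the degree. It would also be useful to allow unbounded external fields, which would cover very skewed symbol frequencies.

## A Related work on the techniques

Several of our tools adapt known ideas.

- Step 3 of Algorithm 1 is a minimum distance estimator in the sense of Yatracos (1985).
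- COMPARE is a truncated collision statistic, related to the $\ell_2$ tester of Chan et al. (2014). Its dependence on $\rho$ is the one found by Diakonikolas et al. (2021) for total variation.
- Learning matrices of bounded max-norm from $O(k)$ samples goes back to Srebro and Shraibman (2005).
- The update in Step 4 of Algorithm 2 follows the boosting proof of weak regularity (Frieze and Kannan, 1999; Trevisan et al., 2009). Lemma 5 is a counting lemma of the kind used there.
- The correction in Lemma 6 is inspired by the comparison of entropic transport potentials in Rigollet and Stromme (2025).
- The lower bounds adapt the random signs of Paninski (2008) and the hidden neighbors of Ren et al. (2015).

## B Proof of Lemma 1 and Lemma 2

**Proof of Lemma 1.** Fix points $y^1,\dots,y^N$. With independent uniform signs $\sigma_s$, let
$$\mathfrak R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\sum_s\sigma_s\omega_sf(y^s).$$
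We use three standard properties (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

- A class of $m$ functions bounded by $R$ has $\mathfrak R\le R\sqrt{2\ln m}$.
- Taking the convex hull does not change $\mathfrak R$.
- Composing with a $K$-Lipschitz map $\phi$ multiplies $\mathfrak R$ by at most $K$. To include the weights, apply the contraction lemma to the maps $x\mapsto\omega_s\phi(x/\omega_s)$ with $\omega_s\neq0$.

The class $\mathcal H_R$ is the convex hull of the constants $\pm R$ and the functions $Ru(y_l)$ with $u\in\{\pm1\}^k$. There are at most $n2^k$ of these, so $\mathfrak R(\mathcal H_R)\le R\sqrt{2\ln(n2^k)}$.

The map $\exp$ on $[-R,R]$ and the map $\ln$ on $[e^{-R},e^R]$ are both $e^R$-Lipschitz. Hence $\mathfrak R(\ln\mathcal M_R)\le e^{2R}\mathfrak R(\mathcal H_R)$. Since $\mathcal G_R=\exp(\ln\mathcal M_R-\ln\mathcal M_R)$, we also get $\mathfrak R(\mathcal G_R)\le2e^{4R}\mathfrak R(\mathcal H_R)$.

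By symmetrization, each one-sided supremum in the lemma has expectation at most twice the corresponding bound. Changing $Y^s$ changes the supremum by at most $2e^{2R}|\omega_s|$. McDiarmid's inequality completes the proof. ∎

**Proof of Lemma 2.** We drop the index $i$ from $N_{i,a}$, $\bar g_{i,a}$ and $\Gamma_i$. Let $m$ be the density of $Z_i$, and let $\hat m(a)=\min\{kN_a/N_0,e^{2\lambda}\}$. Put $\xi_a(g)=\bar g_a-\mathbb E[g\mid Z_i=a]$ if $N_a>0$, and $\xi_a(g)=0$ otherwise. Since $\Gamma g(a)=m(a)\mathbb E[g\mid Z_i=a]$,
$$\hat\Gamma g(a)-\Gamma g(a)=\hat m(a)\xi_a(g)+(\hat m(a)-m(a))\,\mathbb E[g\mid Z_i=a]. \tag{4}$$

*First term.* Condition on the values $a_s$ of $Z_i$ in the samples. The $Y^s$ remain independent. For $f\in\mathbb R^k$ with $\sum_af_a^2=1$,
$$\sum_af_a\sqrt{N_a}\,\xi_a(g)=\sum_s\omega_s\big(g(Y^s)-\mathbb E[g\mid Z_i=a_s]\big),\qquad\omega_s=\frac{f_{a_s}}{\sqrt{N_{a_s}}},$$
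and $\sum_s\omega_s^2\le1$.

Take a $1/2$-net of the Euclidean unit sphere with at most $5^k$ points. Apply Lemma 1 at each point with error probability $\rho/(2\cdot5^k)$. The length of a vector is at most twice its largest dot product with the net. So, with probability at least $1-\rho/2$,
$$\sup_{g\in\mathcal G}\sum_aN_a\xi_a(g)^2\le e^{O(\lambda)}(k+\ln(n/\rho)).$$
This suffices, because $\operatorname{avg}_a\hat m(a)^2\xi_a(g)^2\le e^{2\lambda}N_0^{-1}\sum_aN_a\xi_a(g)^2$.

*Second term.* Let $p$ and $\hat p$ be the true and empirical mass functions of $Z_i$. Both $m$ and $\hat m$ are at most $e^{2\lambda}$, and clipping moves $k\hat p$ toward $m$. Thus
$$\|\hat m-m\|_2^2\le4e^{2\lambda}\sum_a\big(\sqrt{\hat p_a}-\sqrt{p_a}\big)^2\le4e^{2\lambda}D_{KL}(\hat p\|p).$$
Agrawal (2020) proves that $\mathbb E\exp(tD_{KL}(\hat p\|p))\le(1-t/N_0)^{-(k-1)}$ for $0\le t<N_0$. Taking $t=N_0/2$ gives $D_{KL}(\hat p\|p)\le2(k+\ln(2/\rho))/N_0$ with probability at least $1-\rho/2$. Every $g\in\mathcal G$ is bounded by $B$, so the second term of (4) also has the required size. ∎

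## C Proof of Lemma 3

Write $W=W_{12}$ and fix $y$. Let $\pi$ be the density of $(Z_1,Z_2)$ given $Y=y$, and let $\pi'(a,b)=\pi_{1,a}(y)\pi_{2,b}(y)$. Both have entries in $[1/B,B]$.

The matrix $\ln(\pi/\pi')$ equals $W$ plus a function of $a$ plus a function of $b$. Hence $\|\ln(\pi/\pi')\|_2\ge\|W\|_2$. Since $\pi$ and $\pi'$ have the same marginals,
$$\Delta(y):=D_{KL}(\pi\|\pi')+D_{KL}(\pi'\|\pi)=\langle\pi-\pi',\ln(\pi/\pi')\rangle=\langle\pi-\pi',W\rangle .$$
For $x,x'\in[1/B,B]$, the mean value theorem gives
$$(x-x')\ln(x/x')\ge B^{-1}\max\{(x-x')^2,\ln^2(x/x')\}.$$
Therefore $\|W\|_2^2\le B\Delta(y)$ and $\|\pi-\pi'\|_2^2\le B\Delta(y)$.

Let $\bar\Delta=\mathbb E\Delta(Y)$, so that $I_{12}\le\bar\Delta$. We have
$$\bar\Delta=\langle P_{12}-Q,W\rangle\le\|P_{12}-Q\|_2\sqrt{B\bar\Delta},$$
which gives $I_{12}\le B\|P_{12}-Q\|_2^2$. Similarly, $\Delta(y)\le\sqrt{B\Delta(y)}\,\|W\|_2$, which gives $I_{12}\le B\|W\|_2^2$.

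Finally, Taylor's theorem for the exponential gives $x\ln(x/x')-x+x'\ge\ln^2(x/x')/(2B)$. Averaging over $(a,b)$ and $Y$ yields $I_{12}\ge\|W\|_2^2/(2B)$. ∎

## D Proof of Lemma 4

*The procedure.* Let $\ell=\ln(8/\rho)$ and $N'=C'B(k\sqrt\ell+\ell)/\gamma^2$, where $C'$ is a large constant. Put $m=N'/k^2$ and $t=\lceil mB\rceil$.

Draw $2t$ batches with independent $\mathrm{Poisson}(N'/t)$ sizes. For a cell $x\in[k]^2$, let $X_x$ count how many of the first $t$ batches contain $x$. Let $X'_x$ be the same count for the last $t$ batches. With $c_x=t(1-e^{-mM(x)/t})$, define
$$\Psi=\frac1{m^2k^2}\sum_x(X_x-c_x)(X'_x-c_x).$$
The procedure answers "far" exactly when $\Psi\ge\gamma^2/25$. It gives up if it would need more than $4N'$ samples, which has probability at most $e^{-N'/2}\le\rho/2$.

*The mean.* The variables $X_x,X'_x$ are mutually independent and $\mathrm{Binomial}(t,p_x)$, where $p_x=1-e^{-mP(x)/t}$. Let $\mu_x=tp_x-c_x$ and $\nu=\sum_x\mu_x^2$. Both $mP(x)/t$ and $mM(x)/t$ lie in $[0,1]$, so
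$$e^{-2}\|P-M\|_2^2\le\frac{\nu}{m^2k^2}\le\|P-M\|_2^2 . \tag{5}$$

*The fluctuations.* Let $\xi_x,\xi'_x$ be the centered counts. Then
$$m^2k^2\Psi=\nu+\sum_x\mu_x(\xi_x+\xi'_x)+\sum_x\xi_x\xi'_x .$$
By Hoeffding's inequality, the first sum has absolute value at most $\sqrt{\nu t\ell}\le\nu/2+t\ell/2$, except with probability $\rho/4$.

For the second sum, we claim that an absolute constant $c$ satisfies
$$\mathbb E|\xi_x\xi'_x|^r=(\mathbb E|\xi_x|^r)^2\le\tfrac{r!}{2}(cmB)^2(ct)^{r-2}\qquad\text{for all integers }r\ge2 .$$
If $t=1$, this holds because $|\xi_x|\le1$ and $\mathbb E\xi_x^2\le p_x\le mB$. If $t\ge2$, it holds because $t\le2mB$ and Hoeffding's inequality gives $\mathbb E|\xi_x|^r\le(O(tr))^{r/2}$. Bernstein's inequality in its moment form now bounds the second sum by $O(mBk\sqrt\ell+t\ell)$, except with probability $\rho/4$.

Since $t\le1+mB$ and $m^2k^2=mN'$, we obtain
$$\Big|\Psi-\frac\nu{m^2k^2}\Big|\le\frac{\nu}{2m^2k^2}+O\Big(\frac{B(k\sqrt\ell+\ell)}{N'}+\frac{k^2\ell}{N'^2}\Big).$$
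The last term is at most $\gamma^2/50$ for large $C'$. By (5), the close case gives $\Psi\le0.035\gamma^2$. The far case gives $\Psi\ge(e^{-2}/2-0.02)\gamma^2>\gamma^2/25$. ∎

## E Proof of Lemma 5 and Lemma 6

**Proof of Lemma 5.** Define
$$F_j(U)(a,b)=e^{-U_j(a,b)}\Pi_j(U)(a,b)=\mathbb E\Big[k\mathbf 1\{Z_j=b\}\,\frac{\prod_{m\ne i,j}e^{U_m(a,Z_m)}}{\Lambda_U(Z)}\Big].$$
The matrix in the lemma equals $e^{\tilde U_j}\circ(F_j(\tilde U)-F_j(U))$. We pass from $U$ to $\tilde U$ one block at a time. It suffices to show that
$$\|F_j(V')-F_j(V)\|_1\le e^{O(R)}\sigma$$
for consecutive collections $V,V'$. Let $l$ be the block in which they differ, and let $A=e^{V'_l}-e^{V_l}$.

*The denominator.* We have $\Lambda_{V'}(z)-\Lambda_V(z)=\operatorname{avg}_aA(a,z_l)x(a)$, where $x(a)\in[0,e^R]$ does not depend on $z_l$. Condition on $Z_{-il}$. Fact 1 and the definition of $\|\cdot\|_\square$ give
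$$\mathbb E|\Lambda_{V'}(Z)-\Lambda_V(Z)|\le e^{R+2\lambda}\sigma .$$
Both denominators are at least $e^{-R}$, the product in the numerator is at most $e^R$, and $\operatorname{avg}_bk\mathbf 1\{Z_j=b\}=1$. So replacing $\Lambda_{V'}$ by $\Lambda_V$ in $F_j(V')$ changes it by at most $e^{4R+2\lambda}\sigma$ in $\|\cdot\|_1$.

*The numerator.* If $j=l$, the numerators agree. Otherwise, let $Z'$ denote the variables other than $Z_i,Z_j,Z_l$. Let $\pi_{Z'}\le B$ be the density of $(Z_j,Z_l)$ given $Z'$. The remaining difference at $(a,b)$ is
$$\mathbb E_{Z'}\Big[\prod_{m\ne i,j,l}e^{V_m(a,Z_m)}\cdot\operatorname{avg}_cA(a,c)\,\frac{\pi_{Z'}(b,c)}{\Lambda_V(b,c,Z')}\Big].$$
Fix $Z'$ and $b$. The fraction does not depend on $a$ and is at most $Be^R$. So the absolute value of the bracket, averaged over $a$, is at most $Be^{2R}\sigma$. Averaging over $Z'$ and $b$ completes the proof. ∎

**Proof of Lemma 6.** Let $R=19d\lambda$ and $\|U\|=\sum_j\|U_j\|_\infty$. Let $W^*$ be the collection $(W_{ij})_{j\ne i}$, with $\theta_i(a)$ added to row $a$ of one arbitrary block for every $a$. Then $\|W^*_j\|_\infty\le\lambda$, $\|W^*\|\le2d\lambda$ and $\operatorname{cen}(W^*_j)=W_{ij}$. Moreover, $q_{W^*}$ is the true conditional density of $Z_i$, so $\Pi_j(W^*)=P_{ij}$.

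*Step 1: approximate optimality.* The second derivative of $J$ in a direction $D$ is an expected variance of $h_D$, so it is at most $\|D\|^2$. For $V\in\mathcal K$, condition (a) gives
$$-3\tau^2\le J(\hat U+\tau(V-\hat U))-J(\hat U)\le\tau\sum_j\langle\Pi_j(\hat U)-M_j,V_j-\hat U_j\rangle+2R^2\tau^2 .$$
Hence, for all $V\in\mathcal K$,
$$\sum_j\langle\Pi_j(\hat U)-M_j,\hat U_j-V_j\rangle\le(3+2R^2)\tau. \tag{6}$$

*Step 2: the correction.* Put $r_j=P_{ij}/M_j$ for $j\in S$, and let $r_j$ be the all-ones matrix otherwise. All entries of $r_j$ lie in $[e^{-8\lambda},e^{8\lambda}]$. Define
$$\tilde U_j=\hat U_j+\ln r_j,\qquad D=\tilde U-W^*.$$
The pair $\hat U,\tilde U$ satisfies the norm condition of Lemma 5, and $\|D\|\le2R$. Condition (c) says exactly that $\|e^{\tilde U_l}-e^{\hat U_l}\|_\square\le4\tau$ for $l\in S$.

We have $r_j\circ M_j=P_{ij}$ for $j\in S$. For $j\notin S$, condition (b) gives $\|r_j\circ M_j-P_{ij}\|_1\le\tau$. Together with Lemma 5, this shows that for every $j$,
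$$\big\|(\Pi_j(\tilde U)-P_{ij})-r_j\circ(\Pi_j(\hat U)-M_j)\big\|_1\le e^{O(R)}\tau . \tag{7}$$

*Step 3: prediction error.* Let $V_j=\hat U_j-e^{-8\lambda}r_j\circ D_j$. We check that $V\in\mathcal K$.

- Outside $S$, we have $V_j=(1-e^{-8\lambda})\hat U_j+e^{-8\lambda}W^*_j$, so the sum constraint holds.
- For $l\in S$, each entry of $V_l$ is a convex combination of the corresponding entries of $\hat U_l$ and $W^*_l-\ln r_l$. Both are at most $9\lambda$ in absolute value.

Apply (6) to this $V$ and multiply by $e^{8\lambda}$. Combining the result with (7) and $\|D\|\le2R$ gives
$$\sum_j\langle\Pi_j(\tilde U)-P_{ij},D_j\rangle\le e^{O(R)}\tau . \tag{8}$$

The left side of (8) equals $\mathbb E\operatorname{avg}_a(q_{\tilde U}-q_{W^*})h_D$. Here $h_D$ differs from $\ln(q_{\tilde U}/q_{W^*})$ by a term that does not depend on $a$. That term contributes nothing, since both densities average to one. Both densities are also at least $e^{-2R}$. Therefore
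$$\mathbb E\operatorname{avg}_a\ln^2\frac{q_{\tilde U}(a\mid Z)}{q_{W^*}(a\mid Z)}\le e^{O(R)}\tau . \tag{9}$$

*Step 4: parameter error.* Fix $j\notin S$ and condition on $Z_{-ij}$. As a function of $(a,z_j)$, the logarithm in (9) is $D_j$ plus a function of $a$ plus a function of $z_j$. By Fact 1, the conditional density of $Z_j$ is at least $e^{-2\lambda}$. So the left side of (9) is at least $e^{-2\lambda}\|\operatorname{cen}(D_j)\|_2^2$. The lemma follows because $\operatorname{cen}(D_j)=\operatorname{cen}(\hat U_j)-W_{ij}$. ∎

## F Proof of Theorem 1

Apply Lemma 2 for $i=1,2$, and apply Lemma 1 to $\mathcal G_{4\lambda}$ with equal weights. With probability at least $1-\rho/2$, all $g,g'\in\mathcal G$ satisfy
$$\|\hat\Gamma_ig-\Gamma_ig\|_2\le\kappa,\qquad|\hat{\mathbb E}[gg']-\mathbb E[gg']|\le\kappa,$$
where $\kappa=e^{O(\lambda)}\sqrt{(k+\ln(n/\rho))/N_0}$.

By Fact 2, $(\pi_{i,a})_a$ is feasible in Step 3. Its objective value is at most $2\kappa$, so the same holds for the minimizer. The triangle inequality gives
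$$\big\|(\mathbb E[(q_{i,a}-\pi_{i,a})g])_{a\in[k]}\big\|_2\le4\kappa\qquad\text{for all }g\in\mathcal G. \tag{10}$$

Take expectations in (3), and view the two terms as matrices indexed by $(a,b)$. By (10) with $g=q_{2,b}$, each column of the first has norm at most $4\kappa$. By (10) with $g=\pi_{1,a}$, each row of the second has norm at most $4\kappa$. Since norms are normalized, each matrix has norm at most $4\kappa$.

Replacing $\mathbb E[q_{1,a}q_{2,b}]$ by its empirical version costs another $\kappa$. Clipping at $B$ cannot increase the error, because $Q\le B$. Hence $\|\hat Q-Q\|_2\le9\kappa$.

Choose $N_0=e^{O(\lambda)}(k+\ln(n/\rho))/\epsilon$ so that $9\kappa\le\gamma/10$. There are two cases.

- If $I_{12}=0$, then $P_{12}=Q$, so $\|P_{12}-\hat Q\|_2\le\gamma/10$.
- If $I_{12}\ge\epsilon$, Lemma 3 gives $\|P_{12}-Q\|_2\ge2\gamma$, so $\|P_{12}-\hat Q\|_2\ge\gamma$.

By Lemma 4, COMPARE distinguishes these cases with error probability $\rho/2$, using $e^{O(\lambda)}(k\sqrt{\ln(1/\rho)}+\ln(1/\rho))/\epsilon$ further samples. ∎

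## G Proof of Theorem 2

Let $\mu_0$ be the law of $N$ samples from one model, and let $\mu_1$ be a mixture of such laws. The two error probabilities of any test between them sum to at least
$$\tfrac12e^{-D_{KL}(\mu_1\|\mu_0)}\ge\frac1{2(1+\chi^2)},\qquad\chi^2=\chi^2(\mu_1\|\mu_0)$$
(Tsybakov, 2009, Chapter 2). If both are at most $\rho$, then
$$1+\chi^2\ge1/(4\rho). \tag{11}$$

Identify $[k]$ with $[k/2]\times\{\pm1\}$, and write $Z_l=(u_l,x_l)$. All external fields below are zero.

**Part (a).** Let $\mu_0$ come from the uniform distribution. Put $\eta=\sqrt{2\epsilon}$. For a sign matrix $\sigma$ of size $k/2\times k/2$, consider the model with the single edge
$$W_{12}=\operatorname{artanh}(\eta)\,\sigma_{u_1u_2}x_1x_2 .$$
This matrix is centered, and the width is at most 1. The pair density is $P^\sigma=1+\eta\sigma_{u_1u_2}x_1x_2$. Its marginals are uniform, so Pinsker's inequality gives $I_{12}\ge\eta^2/2=\epsilon$.

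Let $\mu_1$ be the mixture over uniform $\sigma$. For independent $\sigma,\sigma'$, we have $\langle P^\sigma,P^{\sigma'}\rangle=1+2\epsilon\bar\sigma$, where $\bar\sigma$ is the mean of $k^2/4$ independent uniform signs. Thus
$$1+\chi^2=\mathbb E(1+2\epsilon\bar\sigma)^N\le\mathbb Ee^{2N\epsilon\bar\sigma}\le\exp\big(\min\{2N\epsilon,\ 8N^2\epsilon^2/k^2\}\big). \tag{12}$$
Since $\ln(1/(4\rho))\ge\frac12\ln(1/\rho)$, inequalities (11) and (12) prove (a).

**Part (b).** Let $w=\sqrt{128\epsilon}\le1/4$ and $s=\lfloor1/(2w)\rfloor\ge1/(4w)$. Among the nodes $3,\dots,n$, fix $s$ disjoint groups of size $m=\lfloor(n-2)/s\rfloor\ge n/(4s)$. For a set $H$ containing one node from each group, consider the model
$$\Pr[Z=z]\propto\prod_{l\in H}(1+wx_1x_l)(1+wx_2x_l).$$
Its edge matrices are centered, with entries of size $\operatorname{artanh}w\le2w$. So its width is at most 1, and it has $I_{12}=0$. Let $\mu_1$ be the mixture over uniform $H$.

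In each of these models, the law of $(x_1,x_2)$ is proportional to $e^{\beta x_1x_2}$, where $\beta=s\operatorname{artanh}(w^2)\in[w/4,w]$. Let $\mu_0$ come from the model with the single edge $W_{12}=\beta x_1x_2$. This model has $I_{12}\ge\frac12\tanh^2\beta\ge w^2/128=\epsilon$.

For one sample, the likelihood ratio of model $H$ to the single-edge model is $\prod_{l\in H}(1+vx_l)$, where
$$v=\frac{w(x_1+x_2)}{1+w^2x_1x_2},\qquad|v|\le2w .$$
Under the single-edge model, the product of the ratios for $H$ and $H'$ has mean at most $e^{4w^2|H\cap H'|}$. For independent uniform $H,H'$, the overlap is $\mathrm{Binomial}(s,1/m)$. Hence
$$1+\chi^2\le\big(1+e^{4w^2N}/m\big)^s\le\exp\big(se^{4w^2N}/m\big).$$
By (11), the left side is at least 4. It follows that $e^{4w^2N}\ge m/s\ge nw^2\ge\sqrt n$, which gives $N\ge\ln(n)/(1024\epsilon)$.

**Part (c).** Place the edge from part (a) on a uniformly chosen one of $\lfloor n/2\rfloor$ disjoint pairs. A graph recovery algorithm distinguishes this mixture from the uniform distribution. Under the uniform distribution, the likelihood ratios of different pairs are independent with mean one. So the divergence is that of part (a) divided by $\lfloor n/2\rfloor$.

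By (11), the left side of (12) must then be at least $\lfloor n/2\rfloor(1/(4\rho)-1)\ge n/(16\rho)$. Since $n/\rho\ge32$, its logarithm is at least $\frac15\ln(n/\rho)$. This proves (c). ∎

## H Proof of Theorem 3

*Concentration.* Let $G$ be a fixed matrix, and let $\hat P$ be the empirical version of $P_{ij}$ from $N'$ samples. For sign vectors $f,g$, the quantity $\langle fg^T,G\circ\hat P\rangle$ is a mean of $N'$ independent terms bounded by $\|G\|_\infty$. Apply Hoeffding's inequality, a union bound over the $4^k$ choices of signs, and Grothendieck's inequality. With probability at least $1-\rho'$,
$$\|G\circ(\hat P-P_{ij})\|_*\le O(\|G\|_\infty)\sqrt{(k+\ln(1/\rho'))/N'}. \tag{13}$$

For large $C$, each of the following events has probability at least $1-\rho/4$.

1. Every pair has $\|\hat P_{ij}-P_{ij}\|_*\le\zeta$. This follows from (13).
2. Every call to COMPARE meets the guarantee of Lemma 4.
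3. For every node, $|\hat J(U)-J(U)|\le\tau^2$ whenever $\sum_j\|U_j\|_\infty\le11d\lambda$. This follows from Lemma 1, because $\Lambda_U\in\mathcal M_{11d\lambda}$. The difference $\hat J-J$ does not depend on $S$ or on the tables $M_j$.
4. For every node, round $t$ and $l\in S$, we have $\|G_l\circ(\hat P^t_{il}-P_{il})\|_*\le\tau$. This follows from (13), because $G_l$ is independent of batch $t$, $\|G_l\|_\infty\le e^{13\lambda}$, and $\ln T=O(d\lambda+\ln(1/\epsilon))$.

Assume that all four hold.

*Steps 2 and 3.* Let $(i,j)$ be a non-edge. Then $P_{ij}$ has the form (1), which is a factorization through $L^2$ by vectors of length at most $e^{2\lambda}$. So $P_{ij}$ is feasible in Step 2, and $\|M_{ij}-P_{ij}\|_*\le3\zeta$. Therefore
$$\|M_{ij}-P_{ij}\|_2^2\le\|M_{ij}-P_{ij}\|_{\rm fac}\,\|M_{ij}-P_{ij}\|_*\le6B\zeta=\tau^2/100 .$$
COMPARE thus answers "close" on every non-edge. Hence Step 3 reports only true edges, and $|S|\le d$. Every pair declared "close" has $\|M_{ij}-P_{ij}\|_2\le\tau$, and its table is never updated. This is condition (b) of Lemma 6.

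*Step 4.* Suppose that $M_l$ is updated, and let $A=X_l\circ G_l$. Event 4 gives $\langle A,M_l-P_{il}\rangle>\tau$, and $\|A\|_2^2\le e^{26\lambda}$. Subtracting $\tau e^{-26\lambda}A$ therefore reduces $\|M_l-P_{il}\|_2^2$ by at least $\tau^2e^{-26\lambda}$. Clipping cannot increase this distance, by Fact 1.

Initially $\sum_{l\in S}\|M_l-P_{il}\|_2^2\le de^{8\lambda}$. So there are fewer than $T$ updates, and the loop exits through its stopping rule. At that point
$$\|G_l\circ(M_l-P_{il})\|_\square\le\|G_l\circ(M_l-\hat P^t_{il})\|_*+\tau\le4\tau\qquad(l\in S),$$
which is condition (c). Event 3 gives condition (a).

*Step 5.* For large $C_0$, Lemma 6 yields $\|\operatorname{cen}(\hat U_j)-W_{ij}\|_2\le\frac13\sqrt{\epsilon/B}$ for every $j\notin S$. A non-edge therefore falls below the threshold. If $I_{ij}\ge\epsilon$, Lemma 3 gives $\|W_{ij}\|_2\ge\sqrt{\epsilon/B}$. Such a pair is either reported in Step 3 or exceeds the threshold.

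*Samples.* Step 1 uses $N_0+TN_1=e^{O(d\lambda)}(k+L)/\epsilon^4$ samples. Step 3 uses $e^{O(d\lambda)}(k\sqrt L+L)/\epsilon^2$ samples, shared by all pairs.

*Running time.* There are $O(n^2+ndT)$ semidefinite programs, each of size polynomial in $k$. We minimize (2) by the Frank–Wolfe method. The second derivative of $\hat J$ along any segment of $\mathcal K$ is $O(d^2\lambda^2)$, so $O(d^2\lambda^2/\tau^2)$ iterations reach accuracy $\tau^2$ (Jaggi, 2013).

A gradient costs $O(nk(N_0+k))$ operations. Linear minimization over $\mathcal K$ uses the entrywise signs of the gradient in the blocks of $S$ and in the one remaining block of largest $\|\cdot\|_1$ norm. Summing over $n$ nodes and at most $T$ rounds gives time $n^2\,\mathrm{poly}(k,N)$. ∎
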